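# Multipliers for perturbed equilibrium problems: a dichotomy and sharp orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principle of Finet and Quarta produces, after a small perturbation, a vector equilibrium point of any bifunction that is coordinate free lower semi-continuous, diagonal null, lower transitive and bounded below in its second variable. We study how closely such a point can be made to solve a linearly scalarized problem, with a positive weight normalized at the direction of perturbation. For a normal ordering cone, exact scalarization can always be achieved if and only if the cone has a bounded base and the Radon–Nikodým property. For every other normal cone, no prescribed error term $o(t^2)$ can be guaranteed. For values in an infinite dimensional $L_p$, $1<p<\infty$, the best order of the error is $\min\{p,2\}$. In $L_1[0,1]$, $c_0$ and $C[0,1]$ it is the trivial order $1$. The counterexamples come from norm bounded functions of one real variable, and they resist every continuous diagonal null perturbation at every point.

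Keywords and phrases: equilibrium problems, variational principles, order lower semi-continuity, linear scalarization, Radon–Nikodým property.

Mathematics Subject Classification 2020: 49J, 46B, 90C.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed convex pointed cone $K$. The equilibrium points of $f:X\times X\to Y$ are the solutions of
$$\text{(VEP)}\qquad \bar x\in X,\qquad f(\bar x,y)\notin -K\setminus\{0\}\quad\text{for all } y\in X.$$
A standard way to handle this problem is to choose a positive functional $\lambda$ and to solve instead
$$(\mathrm{EP}_\lambda)\qquad \bar x\in X,\qquad \lambda(f(\bar x,y))\ge 0\quad\text{for all } y\in X;$$
see for instance [12]. Without compactness, neither problem need have a solution. Bianchi, Kassay and Pini [6] proved an Ekeland principle for (VEP). Finet and Quarta, building on [11], proved a principle of Deville–Godefroy–Zizler type under a weak continuity assumption. We recall it for perturbations along a fixed unit vector $e\in K$. The terminology is explained in Section 2.

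**Theorem** (Finet–Quarta [10, Theorem 14 and Remark 15]). *Let $Z$ be a perturbation space on $X$. Let $f$ be coordinate free lower semi-continuous, diagonal null and lower transitive, with every $f(x,\cdot)$ bounded below. Then there are arbitrarily small $\varphi\in Z$ for which*
$$f_\varphi(x,y):=f(x,y)+(\varphi(y)-\varphi(x))e$$
*has an equilibrium point.*

Suppose that $\lambda\circ f(x_0,\cdot)$ is lower semi-continuous for one point $x_0$ and one positive $\lambda$ with $\lambda(e)=1$. The scalar principle [8] then gives a minimizer of $\lambda\circ f(x_0,\cdot)+\varphi$, and by lower transitivity this minimizer solves $(\mathrm{EP}_\lambda)$ for $f_\varphi$. Here we ask how much of this stronger conclusion survives under the hypotheses of [10] alone. We look for an equilibrium point $\bar x$ of $f_\varphi$, a positive $\lambda$ with $\lambda(e)=1$ and a constant $M$ such that
$$\lambda(f_\varphi(\bar x,y))\ge -M\|f_\varphi(\bar x,y)\|^q .$$
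We then call $\lambda$ a multiplier of order $q$, and an exact multiplier if $M=0$. Order $1$ is automatic.

For normal cones we obtain a dichotomy. If $K$ has a bounded base and the Radon–Nikodým property, exact multipliers can always be obtained. Otherwise there is a problem for which no continuous diagonal null perturbation creates a multiplier of any order $q>2$ at any point. For the classical infinite dimensional lattices we find the best order:

| Range $Y$ | Best multiplier that can be guaranteed |
|---|---|
| $\ell_1$ | exact |
| $L_p(\mu)$, $1<p<\infty$ | order $\min\{p,2\}$ |
| $L_1[0,1]$, $c_0$, $C(T)$ with $T$ compact | order $1$ |

Later vector principles, such as the smooth principle of [4] and the Ekeland principles for bifunctions of [3, 13], give perturbed solutions under other or weaker hypotheses. To our knowledge, neither the characterization nor the orders above were known. It is classical that a closed epigraph does not force every linear scalarization to be lower semi-continuous [16]. In our examples, all the normalized positive scalarizations fail to be lower semi-continuous at every point.

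The closest antecedents of the constructions lie in Banach space geometry. Huff and Morris [14] built closed bounded sets without extreme points in spaces failing the Radon–Nikodým property, and we use their idea of keeping each generation of a bush far from the earlier ones. The special role of $\ell_1$ parallels the theorem of Benyamini and Ghoussoub on positive supermartingales [5], and the use of many small steps is suggested by Pisier's martingale approach to smoothness [18]. A bad subset of $Y$ is not enough for our purpose, since a continuous bifunction always has exact multipliers after perturbation. We have to place such sets at every scale above every point of the domain, while keeping the continuity assumption of [10].

Section 2 fixes the notation and lists the known results that we use.

In Section 3 we introduce *traps* (Definition 2). The key result is Proposition 5, which turns traps into an order lower semi-continuous function without multipliers.

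Section 4 constructs traps in normal cones (Proposition 7) and in lattices (Proposition 8).

Section 5 contains the main results. We first strengthen the principle of [10] by producing multipliers (Theorems 9 and 10), and then show where these improvements stop (Theorems 11 and 13).

## 2 Preliminaries and notation

All spaces are real, $X\neq\{0\}$, and $e\in K$ is fixed with $\|e\|=1$. We write $B_Y$ for the closed unit ball, $K^*$ for the dual cone, and $\mathbb N=\{1,2,\dots\}$. Put
$$\Lambda:=\{\lambda\in K^*:\lambda(e)=1\},\qquad \Lambda_N:=\{\lambda\in\Lambda:\|\lambda\|\le N\}.$$
The set $\Lambda$ is non-empty and each $\Lambda_N$ is weak\* compact. If $e\in\operatorname{int}K$, every non-zero positive functional is a multiple of an element of $\Lambda$. The function
$$\nu(v):=\operatorname{dist}(v,-K)=\max\{\lambda(v):\lambda\in K^*,\ \|\lambda\|\le1\}$$
is sublinear, increasing and $1$-Lipschitz. In a Banach lattice, $\nu(v)=\|v^+\|$.

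The cone is *normal* if, for some $\kappa\ge1$,
$$\|v\|\le\kappa\,(\nu(v)+\nu(-v))\qquad(v\in Y).\tag{1}$$
This is equivalent to the usual definition, and it implies $Y^*=K^*-K^*$ (see [1]). The cone has a *bounded base* if there are $\lambda\in Y^*$ and $c>0$ with $\lambda\ge c\|\cdot\|$ on $K$. Such functionals form $\operatorname{int}K^*$. A closed convex set has the *Radon–Nikodým property* (RNP) if each of its non-empty closed bounded convex subsets has slices of arbitrarily small diameter.

A bifunction $f$ on a non-empty closed set $C\subset X$ will be called *admissible* if it satisfies the hypotheses of [10]:

- $f(x,x)=0$ (*diagonal null*);
- $f(x,z)\le f(x,y)+f(y,z)$ (*lower transitive*);
- each $f(x,\cdot)$ has a lower bound in $Y$;
- if $x_n\to x$ and $\sup_{m>n}\nu(f(x_n,x_m))\to0$, then $\nu(f(x_n,x))\to0$ (*coordinate free lower semi-continuous*, cf-lsc).

In the last condition it suffices to obtain the conclusion along a subsequence [10, Lemma 2].

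For a function $h$, write $\Delta h(x,y):=h(y)-h(x)$. By [10, Proposition 3], $h$ is *order lower semi-continuous* (o-lsc) in the sense of [11] exactly when $\Delta h$ is cf-lsc. Thus $\Delta h$ is admissible whenever $h:C\to K$ is o-lsc. We say that $h$ is *quasi lower semi-continuous* (q-lsc) if all the sets $\{x:h(x)\le w\}$ are closed.

A sequence $(d_n)\subset Y$ is *almost decreasing* if $\sup_{m>n}\nu(d_m-d_n)\to0$. This property is preserved by passing to a subsequence and by adding a convergent sequence.

A *perturbation space* is a Banach space $Z$ of bounded continuous real functions on $X$ such that $\|\cdot\|_\infty\le\|\cdot\|_Z$, translations act isometrically on $Z$, dilations map $Z$ into itself, and $Z$ contains a non-zero function with bounded support. If $f$ is admissible and $\varphi\in Z$, then $f_\varphi$ is admissible [10, Proposition 10].

For a real function $u$ that is bounded below, put $S(u,\beta):=\{u\le\inf u+\beta\}$. Note that
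$$\|u-u'\|_\infty\le\gamma\quad\Longrightarrow\quad S(u',\beta)\subset S(u,\beta+2\gamma).\tag{2}$$
The basic step of [8] reads as follows. Given such a function $u$ on $X$ and $\varepsilon>0$, there are $\xi\in Z$ and $\beta>0$ with
$$\|\xi\|_Z\le\varepsilon,\qquad\|\xi\|_\infty=2\beta,\qquad\operatorname{diam}S(u+\xi,\beta)\le\varepsilon.\tag{3}$$
Indeed, take $b\in Z$ vanishing outside the ball of radius $\varepsilon/2$ about $0$, with $\|b\|_Z\le\varepsilon$ and $b(0)>\frac34\|b\|_\infty$. Put $\beta=\|b\|_\infty/2$, choose $x_0\in S(u,\beta/2)$ and let $\xi=-b(\cdot-x_0)$. On $S(u+\xi,\beta)$ we have $u+\xi<\inf u$, hence $\xi\ne0$.

We also use three classical results.

- *Stegall's principle* [17, 19]. If $D$ is a non-empty closed bounded convex set with the RNP and $u:D\to\mathbb R$ is lower semi-continuous and bounded below, there are arbitrarily small $y^*\in Y^*$ such that $\operatorname{diam}S(u+y^*,\beta)\to0$ as $\beta\to0$.
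- *The Asplund–Namioka–Bourgain lemma* [9, Chapter IX]. If $A,A',D$ are non-empty closed bounded convex sets with $A=\overline{\operatorname{co}}(A'\cup D)$, $A\ne D$ and $\operatorname{diam}A'<\varepsilon$, then $A$ has a slice of diameter less than $\varepsilon$.
- *The Banach–Mazur theorem* [15, Theorem 8.33]. Let two players alternately choose non-empty open sets $U_1\supset V_1\supset U_2\supset\cdots$. If the second player can force $\bigcap V_n\subset G$, then $G$ is residual.

## 3 Multipliers and traps

A *modulus* is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The notation $o(t^q)$ always refers to $t\to0$.

**Definition 1.** *A functional $\lambda\in\Lambda$ is an **$\omega$-multiplier** of a bifunction $F$ at $\bar x$ if, for some $M\ge0$ and all $y$ near $\bar x$,*
$$\lambda(F(\bar x,y))+M\omega(\|F(\bar x,y)\|)\ge0.$$
*It has **order $q$** if $\omega(t)=t^q$, and it is **exact** if $M=0$ is possible.*

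The definition is local in order to make the counterexamples stronger. Our positive results give the inequality for all $y$.

**Definition 2.** *An **$(\omega,N)$-trap** is a sequence $(Q_k)_{k\ge0}$ of non-empty compact subsets of $K\cap2B_Y$ such that:*

*(T1) no sequence $d_n\in Q_{k_n}$ with $k_n\to\infty$ is almost decreasing;*

*(T2) for all $k$, $d\in Q_k$ and $\lambda\in\Lambda_N$, some $d'\in Q_k\cup Q_{k+1}$ satisfies $\lambda(d'-d)+\omega(\|d'-d\|)<0$.*

*The trap is **escaping** if, in addition, no sequence $d_n\in Q_{k_n}$ with $k_n\to\infty$ has an upper bound in $Y$. We say that $K$ has **traps beyond order $q$** if an $(\omega,N)$-trap exists for every $N\in\mathbb N$ and every modulus $\omega=o(t^q)$.*

We first replace the single competitor in (T2) by infinitely many competitors with a common margin.

**Lemma 3.** *If an $(\omega,N)$-trap exists, there are $d_n\in K\cap3B_Y$ and $s_n>0$ $(n\in\mathbb N)$ such that:*

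*(a) no subsequence of $(d_n)$ is almost decreasing;*

*(b) for each $n$ and each $\lambda\in\Lambda_N$, there are infinitely many $m$ for which*
$$\|v-(d_m-d_n)\|\le s_n\quad\Longrightarrow\quad\lambda(v)+\omega(\|v\|)\le-s_n .$$

*If the trap is escaping, then moreover no subsequence of $(d_n)$ has an upper bound.*

PROOF. The map $(v,\lambda)\mapsto\lambda(v)+\omega(\|v\|)$ is continuous on $Y\times\Lambda_N$, where $\Lambda_N$ carries the weak\* topology. By (T2) and the compactness of $Q_k\times\Lambda_N$, there are a non-empty finite set $G_k\subset Q_k\cup Q_{k+1}$ and $\gamma_k\in(0,1]$ with the following property. For each $(d,\lambda)\in Q_k\times\Lambda_N$, some $a'\in G_k$ satisfies
$$\|v-(a'-d)\|\le3\gamma_k\quad\Longrightarrow\quad\lambda(v)+\omega(\|v\|)\le-\gamma_k.\tag{4}$$
We may assume that $\gamma_k$ decreases to $0$. Fix $u_i\in Q_i$ for every $i$. Enumerate the triples $(k,a,i)$ with $a\in G_k$, and to the $n$-th triple attach
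$$d_n:=a+\tfrac12\gamma_{k+1}u_i,\qquad s_n:=\gamma_{k+1}.$$
Every sequence of distinct triples has a subsequence along which either $k\to\infty$, or $(k,a)$ is constant and $i\to\infty$. Applying (T1) to the vectors $a$ in the first case, and to the vectors $u_i$ in the second, gives (a). The last assertion follows from the same alternative, because both summands of $d_n$ lie in $K$.

For (b), let $n$ correspond to $(k,a,i)$. Then $a\in Q_l$ for some $l\in\{k,k+1\}$. Choose $a'\in G_l$ by (4) for the pair $(a,\lambda)$. Every $m$ corresponding to a triple $(l,a',i')$ satisfies $\|d_m-d_n-(a'-a)\|\le2\gamma_l$. Since $s_n\le\gamma_l$, (4) applies. □

The next lemma arranges these sequences over the real line. We write $a|j$ for the initial word of length $j$ of a sequence or word $a$, and $\sigma n$ for the word $\sigma$ followed by $n$.

**Lemma 4.** *Let $I=\mathbb R$ or $I=[0,1]$. There is a map $\alpha:I\to\mathbb N^{\mathbb N}$ with closed graph such that the sets $P_\sigma:=\{x:\alpha(x)\text{ begins with }\sigma\}$ have the following property: an open set that meets $P_\sigma$ meets $P_{\sigma n}$ for all large $n$.*

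PROOF. We construct non-empty $G_\delta$ sets $P_\sigma$ without isolated points, starting from $P_\varnothing=I$, so that $(P_{\sigma n})_n$ is a partition of $P_\sigma$. These partitions define $\alpha$. Once $P_\sigma$ is known, write $\mathbb R\setminus P_\sigma$ as an increasing union of closed sets $E_{\sigma,k}$, $k\ge0$.

Let $\sigma$ have length $k$. Put $P=P_\sigma$ and $E=\bigcup_{j\le k}E_{\sigma|j,k}$, a closed set disjoint from $P$. Let $(U_i)$ list the open rational intervals that meet $P$. Every non-empty relatively open part of $P$ contains a Cantor set that is nowhere dense in $P$. We can therefore choose, one after another, pairwise disjoint Cantor sets $C_{n,i}\subset U_i\cap P$ for $1\le i\le n$, each nowhere dense in $P$. Put
$$C_n=\bigcup_{i\le n}C_{n,i},\qquad R=P\setminus\bigcup_nC_n .$$
By Baire's theorem, $R$ is a dense $G_\delta$ subset of $P$, so it has no isolated points. It contains no interval. Hence $R$ is covered by a sequence of bounded open intervals $I_n$ whose endpoints are outside $R$ and whose closures miss $E$. The sets $R_n=(R\cap I_n)\setminus\bigcup_{m<n}I_m$ are relatively open in $R$. Define $P_{\sigma n}:=C_n\cup R_n$. These sets form a partition of the required kind, their closures miss $E$, and $U_i$ meets $P_{\sigma n}$ for $n\ge i$.

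Finally, let $x_n\to x$ and $\alpha(x_n)\to a$. Then $x\in\overline{P_{a|(k+1)}}$ for every $k$, so $x\notin E_{a|j,k}$ whenever $j\le k$. Thus $x\in P_{a|j}$ for every $j$, which means $\alpha(x)=a$. □

**Proposition 5** (From traps to counterexamples). *Suppose that $K$ has traps beyond order $q$, and let $\omega=o(t^q)$ be a modulus. Let $C$ be $X$ or a non-degenerate closed segment in $X$. There is an o-lsc function $h:C\to K\cap B_Y$ such that, for all $x\in C$, $\lambda\in\Lambda$ and $M\ge0$,*
$$\liminf_{y\to x}\big[\lambda(\Delta h(x,y))+M\omega(\|\Delta h(x,y)\|)\big]<0.\tag{5}$$
*Consequently, for every continuous diagonal null $g:C\times C\to Y$, the bifunction $\Delta h+g$ has no $\omega$-multiplier at any point. If the traps can be taken escaping, $h$ can also be taken q-lsc.*

PROOF. It suffices to construct $h$ on $I=\mathbb R$ or $[0,1]$. For $C=X$ we then compose with a non-zero functional on $X$.

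(i) *Construction.* Put $r_\varnothing=1$. Suppose that $r_\sigma$ is defined for a word $\sigma$ of length $N-1$, and let $\tau=r_\sigma/6$. Apply Lemma 3 to $N$ and the modulus $t\mapsto N\omega(\tau t)/\tau$, and multiply the resulting vectors and numbers by $\tau$. We obtain $d_{\sigma n}\in K$ with $\|d_{\sigma n}\|\le r_\sigma/2$, and $s_{\sigma n}>0$, which satisfy (a) and (b) for the pair $(N\omega,N)$. Set
$$r_{\sigma n}:=\min\{r_\sigma/2,\ s_{\sigma n}/2,\ 1/n\}.$$
For $a\in\mathbb N^{\mathbb N}$ let $H(a):=\sum_{j\ge1}d_{a|j}$. Then
$$\Big\|H(a)-\sum_{j=1}^kd_{a|j}\Big\|\le r_{a|k}\le2^{-k}\qquad(k\ge0).\tag{6}$$
So $H$ is continuous, with values in $K\cap B_Y$. Define $h:=H\circ\alpha$, with $\alpha$ from Lemma 4.

(ii) *Semi-continuity.* Let $x_n\to x$, with $(h(x_n))$ almost decreasing. Suppose that $(\alpha(x_n))$ has no convergent subsequence. Then one of its coordinates is unbounded. Considering the first such coordinate and passing to a subsequence, we may assume that $\alpha(x_n)$ begins with $\sigma m_n$, where $\sigma$ is fixed and $m_n\uparrow\infty$. By (6) and $r_{\sigma m_n}\le1/m_n$, the sequence $h(x_n)-d_{\sigma m_n}$ converges. So $(d_{\sigma m_n})$ is almost decreasing, contrary to (a).

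Hence a subsequence of $(\alpha(x_n))$ converges, and its limit is $\alpha(x)$. Along this subsequence $h(x_n)\to h(x)$. This proves that $h$ is o-lsc.

If the traps are escaping, the same argument applies to any $x_n\to x$ with $h(x_n)\le w$, since we would have $d_{\sigma m_n}\le h(x_n)\le w$. It gives $h(x)\le w$, so $h$ is q-lsc.

(iii) *Proof of (5).* Take an integer $N\ge\max\{\|\lambda\|,M\}$ and write $\alpha(x)|N=\sigma n$. Let $U$ be an open neighborhood of $x$. Among the infinitely many $m$ given by (b) for $n$ and $\lambda$, choose one so large that $1/m\le s_{\sigma n}/2$ and $U$ contains a point $y\in P_{\sigma m}$. By (6),
$$\|\Delta h(x,y)-(d_{\sigma m}-d_{\sigma n})\|\le r_{\sigma n}+r_{\sigma m}\le s_{\sigma n}.$$
Therefore $\lambda(\Delta h(x,y))+N\omega(\|\Delta h(x,y)\|)\le-s_{\sigma n}$. This bound does not depend on $U$, which proves (5).

The assertion about $g$ follows, because $g(x,y)\to0$ as $y\to x$ and $\omega$ is uniformly continuous on bounded sets. □

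## 4 Existence of traps

Both the absence of a bounded base and the failure of the RNP lead to the following configuration.

**Lemma 6.** *Suppose that $K$ is normal, and that it has no bounded base or fails the RNP. There are a non-empty set $A\subset K\cap B_Y$ and $\delta\in(0,1)$ such that:*

*(A1) for each finite dimensional subspace $V\subset Y$, the set $A_V:=\{a\in A:\operatorname{dist}(a,V)\ge\delta\}$ satisfies $\inf\lambda(A_V)=\inf\lambda(A)$ for all $\lambda\in K^*$ (in particular, $A_V\neq\varnothing$);*

*(A2) every almost decreasing sequence in $\operatorname{co}A$ has a convergent subsequence.*

PROOF. (i) Suppose first that $K$ contains a weakly null sequence $(u_n)$ of unit vectors. Take $A=\{u_n:n\in\mathbb N\}$ and $\delta=1/3$. If $\operatorname{dist}(u_n,V)<1/3$ infinitely often, there is $v\in V$ with $\limsup\|u_n-v\|\le1/3$ along a subsequence. Weak lower semi-continuity of the norm gives $\|v\|\le1/3$, which contradicts $\|u_n\|=1$. So $A_V$ contains all but finitely many $u_n$, and both infima in (A1) are $0$.

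The set $\overline{\operatorname{co}}A$ is weakly compact. For (A2) we may thus consider an almost decreasing sequence $(d_n)$ converging weakly to some $d$. Since $\nu$ is weakly lower semi-continuous, $\nu(d-d_n)\to0$. Given $\varepsilon>0$, choose $n_0$ with $\nu(d_m-d_n)\le\varepsilon$ for $m>n\ge n_0$. By Mazur's theorem, some convex combination of $d_{n_0},\dots,d_{n_1}$ is within $\varepsilon$ of $d$. Hence $\nu(d_m-d)\le2\varepsilon$ for $m>n_1$. By (1), $d_n\to d$.

(ii) From now on, suppose that $K$ contains no such sequence $(u_n)$. We claim that every almost decreasing sequence $(d_n)\subset K$ converges, so that (A2) is automatic. For $\lambda\in K^*$, the non-negative real sequence $(\lambda(d_n))$ is almost decreasing, hence convergent. As $Y^*=K^*-K^*$, the sequence $(d_n)$ is weakly Cauchy. If it were not norm Cauchy, there would be $m_i>n_i\to\infty$ with $\inf_i\|d_{n_i}-d_{m_i}\|>0$. These differences are weakly null and their distances to $K$ tend to $0$. Approximating them in $K$ and normalizing gives a contradiction.

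To obtain (A1), note that for $A\subset B_Y$ the set $A\setminus A_V$ lies within $\delta$ of a compact subset of $V$. It is therefore covered by finitely many closed balls $B_1,\dots,B_n$ of diameter $3\delta$, each meeting $A$.

(iii) If $K$ has no bounded base, take $A=\{a\in K:\|a\|=1\}$ and $\delta=1/(4\kappa)$. Then $\inf\lambda(A)=0$ for every $\lambda\in K^*$. Pick $a_i\in A\cap B_i$. By (1), there is $\lambda_i\in K^*$ with $\|\lambda_i\|\le1$ and $\lambda_i(a_i)=\nu(a_i)\ge4\delta$. So $\lambda_i\ge\delta$ on $B_i$. If $\inf\lambda(A_V)>0$, then $\lambda+\sum_i\lambda_i$ has a positive infimum on $A$, which is impossible.

(iv) If $K$ fails the RNP, take a non-empty closed convex set $A\subset K\cap B_Y$ and $\delta>0$ such that all slices of $A$ have diameter at least $4\delta$. Suppose that $\inf\lambda(A)<t<\inf\lambda(A_V)$. Then $A$ is the union of $A_0=A\cap\{\lambda\ge t\}\ne A$ and the sets $A_i=A\cap B_i$. Let $m\ge1$ be the least integer with $A=\overline{\operatorname{co}}(A_0\cup\dots\cup A_m)$. The set $D=\overline{\operatorname{co}}(A_0\cup\dots\cup A_{m-1})$ differs from $A$, and it is non-empty since $\operatorname{diam}A>3\delta$. The Asplund–Namioka–Bourgain lemma, applied to $A_m$ and $D$, gives a slice of diameter less than $4\delta$. This is a contradiction. □

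**Proposition 7.** *A normal cone that has no bounded base or fails the RNP has traps beyond order $2$.*

PROOF. Fix $N$ and $\omega=o(t^2)$, and take $A,\delta$ from Lemma 6. Let $F_0\subset A$ be a singleton. Given $F_0,\dots,F_k$, let $V_k$ be their linear span. By (A1) and the compactness of $\Lambda_N$, there is a non-empty finite set $F_{k+1}\subset A_{V_k}$ such that
$$\forall a\in F_k,\ \forall\lambda\in\Lambda_N,\ \exists a'\in F_{k+1}:\quad\lambda(a'-a)<2^{-k-2}.\tag{7}$$
Let $Q_k$ be the union, over $a\in F_k$ and $a'\in F_{k+1}$, of the parabolic arcs
$$\gamma(s)=(1-s)a+sa'+2^{-k-2}(4-s-s^2)e,\qquad0\le s\le1 .$$
Each arc lies in $K\cap2B_Y$, is $3$-Lipschitz, and joins $a+2^{-k}e$ to $a'+2^{-k-1}e$.

We check (T2) at $d=\gamma(s)$. Let $0<s<1$ and let $\tau>0$ be small. The midpoint of $\gamma(s-\tau)$ and $\gamma(s+\tau)$ is $d-2^{-k-2}\tau^2e$. One of these two points, say $d'$, therefore satisfies
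$$\lambda(d'-d)+\omega(\|d'-d\|)\le-2^{-k-2}\tau^2+\omega(3\tau)<0.$$
If $s=0$, use the arc towards a point $a'$ given by (7). On it,
$$\lambda(\gamma(\tau)-\gamma(0))\le\tau\big(\lambda(a'-a)-2^{-k-2}\big),$$
so $d'=\gamma(\tau)$ works for small $\tau$. If $s=1$, then $d$ is the starting point of arcs of $Q_{k+1}$, and the previous case applies there.

For (T1), let $k\ge1$ and let $z=(1-s)a+sa'$ be as above. We have $\operatorname{dist}(z,V_k)\ge s\delta$ and $\|z-a\|\le2s$. Hence
$$z\in V_{k+1},\qquad\operatorname{dist}(z,V_{k-1})\ge\max\{s\delta,\ \delta-2s\}\ge\delta^2/3 .$$
A sequence of such points with $k\to\infty$ has no convergent subsequence. By (A2), it is not almost decreasing. Since $\|\gamma(s)-z\|\le2^{-k}$, (T1) follows. □

In some lattices the obstruction appears at a lower order.

**Proposition 8.** *Let $K$ be the positive cone of a Banach lattice $Y$, and let $E$ be a closed sublattice of $Y$. If $E$ is lattice isometric to $\ell_q$ with $1<q<\infty$, then $K$ has traps beyond order $q$. If $E$ is lattice isometric to $L_1[0,1]$ or $c_0$, then $K$ has traps beyond order $q=1$.*

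PROOF. Fix $N$ and $\omega=o(t^q)$. For $j\ge1$, choose $b_j\in(0,1)$ with $\omega(3b_j)\le2^{-j-2}b_j^q$. Repeating each $b_j$ exactly $\lceil b_j^{-q}\rceil$ times gives a sequence $(c_k)_{k\ge0}$ with
$$\sum c_k^q=\infty,\qquad\sum\omega(3c_k)\le\tfrac12,\qquad\omega(3c_k)\le\tfrac12c_k .$$
Put $\varepsilon_k=2^{-k-2}c_k$, $\eta_k=\omega(3c_k)+\varepsilon_k$ and $t_k=\sum_{i\ge k}\eta_i$. Then $\eta_k\le c_k$, $t_k\le1$ and $t_k\to0$. We shall find non-empty finite sets $W_k\subset E_+\cap B_Y$ such that:

(W1) for $z\in W_k$ and $\lambda\in\Lambda_N$, some $z'\in W_{k+1}$ satisfies $\|z'-z\|\le2c_k$ and $\lambda(z'-z)<\varepsilon_k$;

(W2) if $z_n\in W_{k_n}$ and $k_n\to\infty$, then $\liminf\|z_n\|\ge1/3$, and $z_n\to0$ coordinatewise (in measure if $E=L_1[0,1]$).

The sets $Q_k=W_k+t_ke$ then form a trap. Indeed, in (W1) the increment $v=z'-z-\eta_ke$ satisfies
$$\lambda(v)+\omega(\|v\|)<\varepsilon_k-\eta_k+\omega(3c_k)=0,$$
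which is (T2). In (W2), dominated convergence gives $\|z_m\wedge z_n\|\to0$ as $m\to\infty$, for each fixed $n$. So $\liminf_m\|(z_m-z_n)^+\|\ge1/3$, and (T1) follows.

(i) *The case $E=\ell_q$.* Let $W_0$ consist of one basis vector. Choose pairwise disjoint finite sets $U_k$ of other basis vectors, so large that the mean of $U_k$ has norm less than $\varepsilon_k/N$. Put
$$W_{k+1}=\{(1-c_k^q)^{1/q}z+c_ku:\ z\in W_k,\ u\in U_k\}.$$
These vectors have norm $1$, and each step has length at most $c_k^q+c_k\le2c_k$. Every $\lambda\in\Lambda_N$ is less than $\varepsilon_k$ at some $u\in U_k$, and $\lambda(z)\ge0$. This gives (W1). Since $\sum c_k^q=\infty$, each coordinate tends to $0$, which gives (W2).

(ii) *The case $E=L_1[0,1]$.* Let $W_0=\{\mathbf 1\}$, and let $W_{k+1}$ consist of the functions
$$z_I=(1-c_k)z+c_k\frac{z\mathbf 1_I}{\|z\mathbf 1_I\|},$$
where $z\in W_k$ and $I$ is a dyadic interval of length $2^{-k}$. They are strictly positive and have norm $1$. Since $z=\sum_I\|z\mathbf 1_I\|\,z_I$ is a convex combination, (W1) holds. For $l<k$, any $z\in W_k$ agrees, outside a set of measure at most $2^{1-l}$, with a function of norm $\prod_{i=l}^{k-1}(1-c_i)$. This gives (W2).

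(iii) *The case $E=c_0$.* Split the indices $k\ge0$ into consecutive finite intervals $J$ with $\prod_{k\in J}(1-c_k)\le1/2$. Assign to these intervals pairwise disjoint, sufficiently large finite sets of coordinates. On the set assigned to $J$, fix successively finer partitions $\mathcal P_k$, $k\in J$. They are chosen so that $\mathcal P_k$ cuts each member of $\mathcal P_{k-1}$ (the whole set, if $k=\min J$) into more than $N/\varepsilon_k$ non-empty pieces. Let $W_k$ consist of all vectors $z_k$ obtained by
$$z_0=0,\qquad z_{i+1}=(1-c_i)z_i+c_i\mathbf 1_{B_i},$$
where $B_i\in\mathcal P_i$, and $B_i\subset B_{i-1}$ whenever $i-1$ and $i$ lie in the same interval.

At step $k$, the indicators of the available pieces add up to a unit vector. So one of them satisfies $\lambda(\mathbf 1_{B_k})<\varepsilon_k$, and (W1) holds. Each coordinate tends to $0$, as in (i). Finally, let $k$ belong to an interval $J$ other than the first, and put $\pi=\prod_{i\in J,\,i<k}(1-c_i)$. Then $z_k\ge1-\pi$ on $B_{k-1}$, and $z_k\ge\pi/2$ on the last piece chosen in the preceding interval. Hence $\|z_k\|\ge1/3$, and (W2) holds. □

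## 5 Applications

### 5.1 Perturbed equilibrium principles with multipliers

From now on, $Z$ is a fixed perturbation space on $X$. The first result applies the method of Borwein and Preiss [7] in the range. Its hypothesis holds in every $Y$ when $q=1$.

**Theorem 9** (Multipliers of order $q$). *Let $1\le q\le2$, and suppose that, for some $L>0$,*
$$\|a+v\|^q+\|a-v\|^q\le2\|a\|^q+L\|v\|^q\qquad(a,v\in Y).\tag{8}$$
*Let $f$ be admissible on $X$, let $\lambda_0\in\Lambda$ and let $\varepsilon>0$. There are $\varphi\in Z$ and $\lambda_1\in K^*$, both of norm at most $\varepsilon$, and $\bar x\in X$, such that every $v=f_\varphi(\bar x,y)$ with $y\ne\bar x$ satisfies*
$$\lambda_0(v)+\varepsilon\nu(v)>0,\qquad(\lambda_0+\lambda_1)(v)+\varepsilon\|v\|^q>0 .$$
*In particular, $\bar x$ is an equilibrium point of $f_\varphi$ with a multiplier of order $q$.*

PROOF. We may assume that $\varepsilon\le1/16$. Define
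$$\psi(v):=\inf\{\|v-u+k\|^q+q\|u\|:\ u\in Y,\ k\in K\}.$$
This function is convex, increasing and $q$-Lipschitz, and $\psi(0)=0$. It follows that $\psi(a+v)\le\psi(a)+q\nu(v)$. Since $t^q$ is $q$-Lipschitz on $[0,1]$, we have $\psi(v)\ge\min\{\nu(v),1\}^q$. Applying (8) to $a-u+k$ and taking the infimum gives
$$\psi(a+v)+\psi(a-v)\le2\psi(a)+L\|v\|^q.\tag{9}$$
Choose $\mu_k>0$ with $(q+L)\sum_{k\ge1}\mu_k\le\varepsilon$. Once $x_0,\dots,x_n$ are chosen, put
$$\Phi_n^\varphi(y):=\lambda_0(f_\varphi(x_0,y))+\sum_{k=1}^n\mu_k\psi(f_\varphi(x_k,y)).$$
These functions are bounded below, and $\|\Phi_n^\varphi-\Phi_n^{\varphi'}\|_\infty\le4\|\varphi-\varphi'\|_Z$.

(i) Start with any $x_0$, with $\varphi_0=0$ and with $\rho_0=\varepsilon$. At step $n\ge1$, apply (3) to $u=\Phi_{n-1}^{\varphi_{n-1}}$ with tolerance $\rho_{n-1}/16$, and put $\varphi_n=\varphi_{n-1}+\xi$. The function $\Phi_{n-1}^{\varphi_n}$ differs from $u+\xi-\xi(x_0)$ by at most $2q\|\xi\|_\infty\sum\mu_k\le\beta/4$. Take
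$$0<\rho_n\le\min\{\beta/10,\ \rho_{n-1}/2,\ \mu_n/n\}.$$
By (2), $\operatorname{diam}S(\Phi_{n-1}^{\varphi_n},5\rho_n)\le\rho_{n-1}$. Choose $x_n\in S(\Phi_{n-1}^{\varphi_n},\rho_n)$.

(ii) The sequence $(\varphi_n)$ converges to some $\varphi\in Z$, with $\|\varphi-\varphi_n\|_Z\le\rho_n/8$. In particular, $\|\varphi\|_Z\le\varepsilon$. Write $\Phi_n=\Phi_n^\varphi$ and $m_n=\inf\Phi_n$. By (2),
$$x_n\in S(\Phi_{n-1},2\rho_n),\qquad\operatorname{diam}S(\Phi_{n-1},4\rho_n)\le\rho_{n-1}.$$
Hence $m_{n-1}\le m_n\le\Phi_n(x_n)=\Phi_{n-1}(x_n)\le m_{n-1}+2\rho_n$. So $(m_k)$ and $(\Phi_k(x_k))$ have a common limit $m$, with $m\le m_{n-1}+4\rho_n$ for all $n$. For $k\ge n$ we also have $\Phi_n(x_k)\le\Phi_k(x_k)\le m_{n-1}+4\rho_n$. Thus the set
$$T_n:=\{y:\Phi_n(y)\le m_{n-1}+4\rho_n\}$$
contains every $x_k$ with $k\ge n$. It has diameter at most $\rho_{n-1}$, and $\psi(f_\varphi(x_n,y))\le4\rho_n/\mu_n\le4/n$ for $y\in T_n$.

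It follows that $(x_n)$ converges to some $\bar x$, and that $\sup_{k>n}\nu(f_\varphi(x_n,x_k))\to0$. As $f_\varphi$ is cf-lsc, $\nu(f_\varphi(x_k,\bar x))\to0$. By lower transitivity, for $k\ge n$,
$$\Phi_n(\bar x)\le\Phi_k(x_k)+(\|\lambda_0\|+1)\,\nu(f_\varphi(x_k,\bar x)).$$
So $\Phi:=\sup_n\Phi_n$ satisfies $\Phi(\bar x)=m$. Since $\{\Phi\le m\}\subset\bigcap T_n$, we have $\Phi(y)>m$ for $y\neq\bar x$.

(iii) Put $a_k=f_\varphi(x_k,\bar x)$ and $\Psi(v)=\sum_k\mu_k(\psi(a_k+v)-\psi(a_k))$. Then $\Psi$ is convex and continuous, $\Psi(0)=0$ and $\Psi\le\varepsilon\nu$. For $v=f_\varphi(\bar x,y)$ with $y\ne\bar x$, lower transitivity gives
$$0<\Phi(y)-\Phi(\bar x)\le\lambda_0(v)+\Psi(v).$$
This proves the first inequality, which implies $v\notin-K$. Let $\lambda_1$ be a subgradient of $\Psi$ at $0$. From $\lambda_1\le\varepsilon\nu$ we get $\lambda_1\in K^*$ and $\|\lambda_1\|\le\varepsilon$. By (9),
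$$\Psi(v)\le\varepsilon\|v\|^q-\Psi(-v)\le\varepsilon\|v\|^q+\lambda_1(v),$$
which proves the second inequality. The multiplier is $(\lambda_0+\lambda_1)/(1+\lambda_1(e))$. □

**Theorem 10** (Exact multipliers). *Suppose that $K$ has a bounded base and the RNP.*

*(a) If $f$ is admissible on $X$, then for a residual set of $(\lambda,\varphi)\in\operatorname{int}K^*\times Z$ there is $\bar x$ with*
$$\lambda(f(\bar x,y))+\varphi(y)-\varphi(\bar x)>0\qquad(y\ne\bar x).$$

*(b) If $f$ is admissible on a compact set $C$, then for a residual set of $\lambda\in\operatorname{int}K^*$ there is $\bar x\in C$ with $\lambda(f(\bar x,y))\ge0$ for all $y\in C$.*

PROOF. We treat both cases together, with $\varphi=0$ throughout in case (b). For a parameter $w=(\lambda,\varphi)$, put $F_w=\lambda\circ f+\Delta\varphi$. This real bifunction is diagonal null and lower transitive.

(i) We claim the following. Given a non-empty open set $U$ of parameters, a point $x$ and $\theta>0$, there are a non-empty open set $V\subset U$, a point $x'$ and $\rho\in(0,\theta]$ such that every $w\in V$ satisfies $F_w(x,x')\le\theta$ and
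$$F_w(x',y)\le\rho\quad\Longrightarrow\quad\|f(x',y)\|\le2\theta\ \text{ and, in case (a), }\ \|x'-y\|\le\theta.\tag{10}$$

Shrink $U$ so that it is bounded and, for some $c>0$, all its functionals satisfy $\lambda\ge c\|\cdot\|$ on $K$. Let $b$ be a lower bound of $f(x,\cdot)$. For $R>0$ put $D=b+(K\cap RB_Y)$ and $X_0=\{y:f(x,y)\in D\}$. Since $c\|f(x,y)-b\|\le\lambda(f(x,y)-b)$, we can fix $R$ so that
$$w\in U,\quad F_w(x,y)\le1\quad\Longrightarrow\quad y\in X_0.\tag{11}$$
Fix $w=(\lambda,\varphi)\in U$. Let $u$ be the lower semi-continuous envelope on $D$ of
$$v\mapsto\min\big\{1,\ \inf\{F_w(x,y):f(x,y)=v\}\big\}.$$
Take $y^*$ from Stegall's principle, so small that $w'=(\lambda+y^*,\varphi)\in U$ and $|y^*|\le1$ on $D$. By (11) and $F_{w'}(x,x)=0$, we have $\inf_D(u+y^*)=\inf F_{w'}(x,\cdot)$. Moreover, $(u+y^*)(f(x,y))\le F_{w'}(x,y)$ on $X_0$. So, for small $\beta>0$, the image of $S(F_{w'}(x,\cdot),\beta)$ under $f(x,\cdot)$ has diameter at most $\theta$.

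In case (a), add to $\varphi$ a sufficiently small function given by (3), and use (2). In both cases we obtain $w_0\in U$ and $\rho>0$, with $4\rho\le\min\{1,\theta,c\theta\}$, such that $S=S(F_{w_0}(x,\cdot),4\rho)$ satisfies $\operatorname{diam}f(x,S)\le\theta$ and, in case (a), $\operatorname{diam}S\le\theta$.

Let $m=\inf F_{w_0}(x,\cdot)\le0$ and choose $x'\in S(F_{w_0}(x,\cdot),\rho)\subset X_0$. Since $D$ is bounded, $w_0$ has an open neighborhood $V\subset U$ on which $|F_w(x,y)-F_{w_0}(x,y)|\le\rho$ for all $y\in X_0$.

Let $w=(\lambda,\varphi)\in V$. Then $F_w(x,x')\le m+2\rho\le\theta$. If $F_w(x',y)\le\rho$, then $F_w(x,y)\le m+3\rho\le1$. So $y\in X_0$, and hence $y\in S$ and $F_w(x,y)\ge m-\rho$. The vector $z=f(x,x')+f(x',y)-f(x,y)$ lies in $K$, and
$$c\|z\|\le\lambda(z)=F_w(x,x')+F_w(x',y)-F_w(x,y)\le4\rho .$$
Thus $\|f(x',y)\|\le\|z\|+\theta\le2\theta$. As $x',y\in S$, the claim is proved.

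(ii) We describe a strategy for the second player in the Banach–Mazur game. Fix $x_0$ and $\rho_0=1$. He answers $U_n$ by applying the claim to $x_{n-1}$ and $\theta_n=\rho_{n-1}/4$, which gives $V_n$, $x_n$ and $\rho_n\le\theta_n$.

Let $w=(\lambda,\varphi)\in\bigcap V_n$. For $k>n$ we have $F_w(x_n,x_k)\le\sum_{i>n}\theta_i\le\rho_n$, so $\|f(x_n,x_k)\|\le2\theta_n$ by (10). In case (a), (10) also shows that $(x_n)$ converges. In case (b), it has a convergent subsequence. Call the limit $\bar x$. Since $f$ is cf-lsc and $\varphi$ is continuous, $\limsup F_w(x_k,\bar x)\le0$ along this (sub)sequence. Hence $F_w(x_n,\bar x)\le\rho_n$ for all $n$.

Suppose that $F_w(\bar x,y)\le0$. Then
$$F_w(x_n,y)\le\rho_n+F_w(\bar x,y)\le\rho_n .$$
In case (a), (10) gives $y=\bar x$. In case (b), it gives $f(x_n,y)\to0$, and the last display yields $F_w(\bar x,y)=0$. So $w$ has the required property. □

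In (a), $\bar x$ is an equilibrium point of $f_{\varphi/\lambda(e)}$ with the exact multiplier $\lambda/\lambda(e)$. In (b), $\bar x$ solves (VEP) on $C$, because $\lambda$ is strictly positive. For these cones, this strengthens the existence of weak equilibria proved in [10, Theorem 19].

### 5.2 Optimality results

**Theorem 11** (Dichotomy for normal cones). *If $K$ is normal, the following assertions are equivalent:*

*(a) $K$ has a bounded base and the RNP;*

*(b) for every admissible $f$ on $X$, there are arbitrarily small $\varphi\in Z$ such that $f_\varphi$ has an equilibrium point with an exact multiplier;*

*(c) for every admissible $f$ on a compact set $C\subset X$, the problem $(\mathrm{EP}_\lambda)$ has a solution on $C$ for some $\lambda\in\Lambda$;*

*(d) there is a modulus $\omega=o(t^2)$ such that, for every o-lsc $h:X\to K\cap B_Y$, there is a continuous diagonal null $g$ for which $\Delta h+g$ has an $\omega$-multiplier at some point.*

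PROOF. Theorem 10 shows that (a) implies (b) and (c), and (b) clearly implies (d). If (a) fails, $K$ has traps beyond order $2$ by Proposition 7. Proposition 5 on $X$ then shows that (d) fails. Proposition 5 on a segment, with $\omega=0$, shows that (c) fails. □

**Remark 12.** 1. Let $K=\{(t,z):t\ge\|z\|\}\subset\mathbb R\times E$ and $e=(1,0)$, where $E$ is a Banach space. The assertions hold exactly when $E$ has the RNP. For $E=c_0$, we obtain an admissible problem on $[0,1]$ that has a weak equilibrium by [10, Theorem 19], although $(\mathrm{EP}_\lambda)$ has no solution for any $\lambda\in K^*\setminus\{0\}$.

2. Normality cannot be omitted. Let $T$ be a compact injective operator on $\ell_2$. In $Y=\mathbb R\oplus_2\ell_2$, take $K=\{(t,z):t\ge\|Tz\|\}$. If $(u_n)$ is orthonormal, the vectors $(\|Tu_n\|,u_n)\in K$ are weakly null, so $K$ has no bounded base. Let $J(t,z)=(t,Tz)$ and $K'=\{(t,z):t\ge\|z\|\}$. For $v=(t,z)$,
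$$\operatorname{dist}(v,-K)\le(t+\|Tz\|)^+\le\sqrt2\operatorname{dist}(Jv,-K')\le\sqrt2\,\|J\|\operatorname{dist}(v,-K).$$
So $J\circ f$ is admissible for $K'$ whenever $f$ is admissible for $K$. Applying Theorem 10 to $J\circ f$ gives (b), (c) and (d) for $K$.

The positive cone of $\ell_1$ satisfies (a), so exact multipliers are available there. We conclude with the other lattices listed in the introduction.

**Theorem 13** (Sharp orders). *Let $Y$ be infinite dimensional and carry its natural order. Suppose that either $Y=L_p(\mu)$ with $1<p<\infty$ and $q=\min\{p,2\}$, or $Y$ is $L_1[0,1]$, $c_0$ or $C(T)$ with $T$ compact Hausdorff, and $q=1$.*

*(a) For every admissible $f$ on $X$, there are arbitrarily small $\varphi\in Z$ such that $f_\varphi$ has an equilibrium point with a multiplier of order $q$.*

*(b) For every modulus $\omega=o(t^q)$, there is an o-lsc $h:X\to K\cap B_Y$ such that, for every continuous diagonal null $g$, the bifunction $\Delta h+g$ has no $\omega$-multiplier at any point.*

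*(c) If $Y$ is $L_p(\mu)$, $L_1[0,1]$ or $c_0$, the function $h$ in (b) can also be taken q-lsc.*

PROOF. Inequality (8) is trivial for $q=1$. In $L_p$ it holds with $(q,L)=(p,2)$ if $p\le2$, and with $(q,L)=(2,2(p-1))$ if $p\ge2$; see [2]. So (a) follows from Theorem 9.

A disjoint sequence of positive unit vectors spans a sublattice $\ell_p$ in $L_p(\mu)$, and a sublattice $c_0$ in $C(T)$. Proposition 8 therefore gives traps beyond order $q$ in all cases except $p>2$. In that case the disjoint sequence is weakly null, so $K$ has no bounded base, and Proposition 7 applies with this sequence as the set $A$. Now (b) follows from Proposition 5.

For (c), we check that these traps are escaping. A sequence $d_n\in Q_{k_n}$ with $k_n\to\infty$ satisfies $d_n\ge z_n\ge0$, where $\liminf\|z_n\|>0$ and $z_n\to0$ almost everywhere, in measure or coordinatewise. In Proposition 8 this is (W2). In Proposition 7 it holds because the $F_k$ are pairwise disjoint finite subsets of a disjoint sequence. By dominated convergence, $(d_n)$ has no upper bound in $Y$. □

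**Remark 14.** 1. The function $h$ depends on $\omega$. The single choice $\omega(t)=t^q/\log(3+1/t)$ excludes multipliers of all orders greater than $q$ at once, since $(\Delta h+g)(x,\cdot)$ is bounded near $x$. The same choice, with $q=2$, applies to every normal cone that fails assertion (a) of Theorem 11.

2. The Ekeland principle of [6] assumes that each $f(x,\cdot)$ is q-lsc. By Theorem 13(c), the orders found for $L_p(\mu)$, $L_1[0,1]$ and $c_0$ remain optimal when the hypotheses of [6] and [10] are imposed together, and even for minimization problems $f=\Delta h$.
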